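\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inter}{\mathrm{int}\,}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Typical orbits and leaves of convex foliations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that in any bounded convex foliation in $\R^d$, $d\geq2$, almost every point is reached from the outer leaf by exactly one descent trajectory, and that the unit tangent of this trajectory has finite $p$-variation for all $p>2$. This can fail for $p=2$. For a $C^s$ quasiconvex function, $s\geq1$, almost every level set is $C^1$-smooth if $s\geq d/2$; otherwise its corners have zero $(d-2s)$-dimensional measure. These exponents are also optimal.
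\end{abstract}

\section{Introduction}

Consider a quasiconvex function $f$ on $\R^d$, that is, one with convex sublevel sets. The gradient system $\dot x=-\nabla f(x)$ is a poor tool for minimizing it, since the gradient may fail to exist and may vanish far from the minimizers. Daniilidis, Drusvyatskiy and Lewis \cite{DDL} studied instead the \emph{geometric descent}
\begin{equation}\label{eq:descent}
\dot x\in-N_{[f\leq f(x)]}(x),
\end{equation}
which follows the normal cones of the sublevel sets. It depends only on the convex foliation whose leaves are the level sets of $f$. They proved that trajectories of finite length issue from every point; for uniqueness see Longinetti, Manselli and Venturi \cite{LMV}.

How smooth is this motion? By \cite[Corollary 2.9]{DDL}, if all the leaves are $C^1$-smooth then so are the trajectories. Two questions remain. The first is what survives of the conclusion for arbitrary leaves. A trajectory can spiral infinitely often \cite{DLS}, and its tangent can even oscillate by a fixed angle on every arc (Remark~\ref{rem:initial}). The second is when the hypothesis holds. At a critical point of a smooth $f$, the leaf may be smooth, in which case \cite{DDL} calls the singularity inessential, or it may have a corner. We answer both questions sharply, up to negligible sets.

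For trajectories, no smoothness is needed. In any bounded convex foliation, almost every point is reached from the outer leaf by exactly one trajectory, and its unit tangent has finite $p$-variation for every $p>2$ (Theorem~\ref{thm:orbits}). This trajectory therefore has one-sided tangents everywhere, and they agree off a countable set. The statement fails for $p=2$, already in the plane (Theorem~\ref{thm:two}). It also fails if the typical endpoint is replaced by a typical starting point. The result rests on a property of the normal field. The gradient of a convex function has locally bounded variation, whereas the normal field of a convex foliation need not have bounded variation. We show that on a bounded ring around a convex body, this field is nevertheless \emph{uniformly} within $\eps$ of a field of total variation $O(1/\eps)$ (Theorem~\ref{thm:normal}).

For leaves, suppose that $f$ is quasiconvex and of class $C^s$, with $s\geq1$ and $d\geq2$. If $s\geq d/2$, then almost every level set is a $C^1$ hypersurface. If $s<d/2$, then the corners of almost every level set have zero $(d-2s)$-dimensional measure (Theorem~\ref{thm:leaves}). Neither $d/2$ nor $d-2s$ can be lowered (Theorem~\ref{thm:example}). For example, a $C^2$ quasiconvex function can have a corner on every level in an interval exactly when $d\geq5$. In comparison, the Morse--Sard theorem requires $s\geq d$, and Dubovitski\u{\i}'s theorem gives the exponent $d-s$ for the critical points on a typical level; see \cite[Theorem 1.1]{FKR} for the H\"older scale. Convexity alone gives dimension $d-2$ \cite{AK}. As far as corners are concerned, each derivative of a quasiconvex function thus counts twice.

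The exponent $2$ is the same as in L\'epingle's theorem on martingales \cite{Lep}. Counting oscillations through uniform approximation by functions of bounded variation is familiar from that subject \cite{PX} and from harmonic analysis \cite[Chapter VIII]{Gar}. Our main observation is that the regions where the slope of the leaves is below $\alpha$ and above $\alpha+\eps$ are separated by a hypersurface of area $O(1/\eps)$. We find it by averaging maximizers of linear functions, as is done with the Steiner point in \cite{BKLLS}. For the leaves we pass to parallel bodies. This device is classical in convex approximation \cite{Dud}, and Daniilidis and Salas \cite{DS} used it to make \eqref{eq:descent} reversible. The borderline exponents use a density argument in the spirit of Bates \cite{Bates}, and our last example is an anisotropic relative of Whitney's \cite{Whi}.

\section{Normals of convex foliations}

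Throughout, $d\geq2$. We write $\B$ for the closed unit ball, $B(x,r)=x+r\B$, $|A|$ for Lebesgue measure and $\Hm^\beta$ for Hausdorff measure. The total variation of $v\in BV(U)$ is $|Dv|(U)$; see \cite{AFP} for the basic facts on such functions. Given a continuous quasiconvex function $f$ on a convex set, we put
\[
N(x)=\{u\in\R^d:\ \langle u,z-x\rangle\leq0\ \text{ whenever } f(z)\leq f(x)\}.
\]
We call $x$ a \emph{corner} if $N(x)$ contains two linearly independent vectors.

\begin{definition}[Convex foliation \cite{DLS,DDL}]
A \emph{convex foliation} is a family $\{S_t\}_{t\in[a,b]}$ of nonempty closed convex sets such that $S_t\subset\inter S_{t'}$ for $t<t'$, and such that the \emph{leaves} $\partial S_t$ cover $S_b\setminus\inter S_a$. It is \emph{bounded} if $S_b$ is. Its \emph{ring} is the open set $U=(\inter S_b)\setminus S_a$.
\end{definition}

A foliation defines a continuous quasiconvex function $f$ on $S_b$ by $[f\leq t]=S_t$, with $f=a$ on $S_a$. In the bounded case, $t\mapsto S_t$ is continuous for the Hausdorff distance. If $x\in U$ is not a corner, then $N(x)$ contains exactly one unit vector, denoted by $n(x)$.

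For a unit vector $\xi$ and $c>0$, let $\mathcal C(\xi,c)$ be the set of points $x$ for which $N(x)$ contains unit vectors $u_1,u_2$ with $\langle u_1,\xi\rangle\leq-c$ and $\langle u_2,\xi\rangle\geq c$. Countably many of these sets cover all corners.

\begin{lemma}[Corners lie on Lipschitz graphs]\label{lem:corners}
The orthogonal projection onto $\xi^\perp$ is bi-Lipschitz on $\mathcal C(\xi,c)$. In particular, the corners form a Lebesgue null set.
\end{lemma}
\begin{proof}
Take $x,z\in\mathcal C(\xi,c)$ with $f(z)\leq f(x)$, and write $z-x=w+\lambda\xi$ with $w\perp\xi$. The two inequalities $\langle u_i,z-x\rangle\leq0$ give $c|\lambda|\leq\|w\|$.
\end{proof}

The next lemma contains the main estimate.

\begin{lemma}[Monotone families of convex functions]\label{lem:graph}
Let $Q=(-c,c)^{d-1}$ with $c\leq1$. Let $Y(x,t)$ be continuous for $x$ in a convex neighborhood of $\overline Q$ and $t\in[0,1]$. Suppose that $Y$ is convex and $L$-Lipschitz in $x$, strictly increasing in $t$, and that $|Y|\leq L$. Put
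\[
O=\{(x,Y(x,t)):\ x\in Q,\ 0<t<1\}.
\]
Then for every $\eps\in(0,1)$ and $i\leq d-1$ there is $v\in BV(O)$ with $|Dv|(O)\leq C/\eps$ and
\[
|v(x,Y(x,t))-\partial_iY(x,t)|\leq\eps
\]
at almost every point of $O$ for which $Y(\cdot,t)$ is differentiable at $x$. Here $C$ depends only on $d$ and $L$.
\end{lemma}
\begin{proof}
Take $i=1$ and write $x=(x_1,x')$. Assume first that $Y$ is smooth and strictly convex in $x$, with $\partial_tY>0$. Consider the partial conjugate
\[
Y^*(p,x',t)=\max_{|x_1|\leq c}\,\{px_1-Y(x_1,x',t)\}.
\]
The maximizer $x_1(p)$ is nondecreasing in $p$ and equals $\partial_pY^*$. Let $\alpha_0=\eps\lceil L/\eps\rceil$. For $\alpha\in\eps\mathbb Z\cap[-\alpha_0,\alpha_0]$ define the Lipschitz function
\[
X_\alpha(x',t)=\frac{Y^*(\alpha+\eps,x',t)-Y^*(\alpha,x',t)}{\eps}\ \in\ [x_1(\alpha),x_1(\alpha+\eps)].
\]
For $|x_1|<c$, convexity gives
\begin{equation}\label{eq:separate}
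x_1\geq X_\alpha\ \Longrightarrow\ \partial_1Y\geq\alpha,\qquad\qquad
x_1\leq X_\alpha\ \Longrightarrow\ \partial_1Y\leq\alpha+\eps.
\end{equation}
Let $E_\alpha$ consist of the points $(x,Y(x,t))\in O$ with $x_1>X_\alpha(x',t)$. By \eqref{eq:separate}, the function
\[
v=-\alpha_0+\eps\sum_\alpha\mathbf 1_{E_\alpha}
\]
is everywhere within $\eps$ of $\partial_1Y$. The sum has at most $C/\eps$ terms, so the bound on $|Dv|$ is a consequence of the following.

\begin{claim}
For each $\alpha$ we have $\Hm^{d-1}(O\cap\partial E_\alpha)\leq C/\eps$.
\end{claim}
\begin{proof}
Write $X=X_\alpha$. The functions $Y^*(\alpha,\cdot,\cdot)$ and $Y^*(\alpha+\eps,\cdot,\cdot)$ are bounded by $C$, monotone in $t$ and $L$-Lipschitz in $x'$. Hence
\begin{equation}\label{eq:X}
\int_0^1|\partial_tX|\,dt\leq\frac C\eps,\qquad\qquad\|\nabla_{x'}X\|\leq\frac C\eps.
\end{equation}
For fixed $x'$, the function $t\mapsto Y(X,x',t)-\alpha X$ is bounded by $C$ and has derivative $\partial_tY+(\partial_1Y-\alpha)\partial_tX$. Where $|X|<c$ we have $|\partial_1Y-\alpha|\leq\eps$ by \eqref{eq:separate}. Where $|X|=c$ we have $\partial_tX=0$ almost everywhere. Therefore
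\begin{equation}\label{eq:Yt}
\int_0^1(\partial_tY)(X,x',t)\,dt\leq C+\eps\int_0^1|\partial_tX|\,dt\leq C.
\end{equation}
The set $O\cap\partial E_\alpha$ lies in the image of the Lipschitz map $(x',t)\mapsto(X,x',Y(X,x',t))$. At any given point, the linear shear $(h,k)\mapsto(h,k-\langle\nabla_xY,h\rangle)$ sends the partial derivatives of this map to $(\partial_jX,e_j,0)$ and $(\partial_tX,0,\partial_tY)$. Its Jacobian is thus at most
\[
C\big(|\partial_tX|+(1+\|\nabla_{x'}X\|)\,\partial_tY\big).
\]
The claim follows from \eqref{eq:X}, \eqref{eq:Yt} and the area formula.
\end{proof}

For general $Y$, mollify in $x$, take Bernstein polynomials in $t$, and add a small multiple of $t+\|x\|^2$. This yields functions $Y^k\to Y$, converging uniformly, to which the above applies with $L+1$ in place of $L$. Each compact subset of $O$ eventually lies in the corresponding regions $O^k$. By compactness in $BV$, a subsequence of the resulting functions $v^k$ converges almost everywhere to a bounded $v$ with $|Dv|(O)\leq C/\eps$. If $Y^k(x,t_k)=Y(x,t)$, then $t_k\to t$, so the convex functions $Y^k(\cdot,t_k)$ converge to $Y(\cdot,t)$. Their gradients at $x$ converge whenever the limit is differentiable there, and the pointwise estimate passes to the limit.
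\end{proof}

\begin{theorem}[Uniform approximation of the normal field]\label{thm:normal}
Consider a convex foliation with $r\B\subset S_a$ and $S_b\subset\B$, where $r>0$. For every $\eps\in(0,1)$ there is $v\in BV(U;\R^d)$ with
\[
\|v-n\|\leq\eps\quad\text{a.e. on } U,\qquad\qquad|Dv|(U)\leq\frac C\eps,
\]
where $C$ depends only on $d$ and $r$.
\end{theorem}
\begin{proof}
Take any orthonormal coordinates $(x,y)\in\R^{d-1}\times\R$ and let $c=r/(4\sqrt d)$. The function $Y(x,t)=\min\{y:(x,y)\in S_t\}$ is convex and $(2/r)$-Lipschitz for $\|x\|<r/2$. After reversing and rescaling $t$, it satisfies the hypotheses of Lemma~\ref{lem:graph}, and $O$ is the part of $U$ in the half-cylinder $Q\times(-\infty,0)$. By Lemma~\ref{lem:corners}, almost everywhere on $O$ we have
\[
n=\frac{(\nabla_xY,-1)}{\sqrt{1+\|\nabla_xY\|^2}}.
\]
This is a Lipschitz function of $\nabla_xY$, so Lemma~\ref{lem:graph} provides the required field on $O$. Finitely many such half-cylinders cover the shell $\{r\leq\|z\|\leq1\}$. It remains to glue the fields with a smooth partition of unity, which depends only on $d$ and $r$.
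\end{proof}

\section{Typical trajectories}

\begin{definition}[Trajectories and their turning]
A \emph{trajectory} of a convex foliation is a curve $\gamma\colon[0,\ell]\to S_b\setminus\inter S_a$, parametrized by arclength, along which $f$ strictly decreases and $\dot\gamma\in-N(\gamma)$ almost everywhere. We put
\[
V_p(\gamma)=\sup\sum_i\|\dot\gamma(s_{i+1})-\dot\gamma(s_i)\|^p,
\]
where the supremum is over all finite increasing sequences of points of differentiability.
\end{definition}

If $V_p(\gamma)<\infty$, then $\dot\gamma$ has one-sided limits everywhere. These are the one-sided derivatives of $\gamma$, and they coincide off a countable set.

By \cite[Theorem 2.6]{DDL}, every point of $S_b\setminus\inter S_a$ is joined to $\partial S_a$ by a trajectory. The first assertion below is known \cite{LMV}, and follows from Moreau's monotonicity argument \cite{Mor}.

\begin{lemma}[The endpoint map]\label{lem:endpoint}
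Consider a bounded convex foliation with $\inter S_a\neq\emptyset$.
\begin{enumerate}
\item The trajectory from $x\in S_b\setminus\inter S_a$ to $\partial S_a$ is unique, and its endpoint $\pi(x)$ is a $1$-Lipschitz function of $x$.
\item Every $y\in\partial S_a$ is reached by a trajectory from $\partial S_b$, and $\Hm^{d-1}$-almost every $y$ is reached by only one.
\item For every Borel function $\varphi\geq0$ on $U$ we have
\begin{equation}\label{eq:coarea}
\int_{\partial S_a}\int_{U\cap\pi^{-1}(y)}\varphi\,d\Hm^1\,d\Hm^{d-1}(y)\leq\int_U\varphi\,dx.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Parametrize a trajectory by the level $t$, keeping it constant above its initial level. This gives a continuous path $x(t)\in S_t$ of bounded variation. As $t$ decreases we have $dx=-u\,ds$, where $ds$ is arclength and $u$ is a unit normal to $S_t$ at $x(t)$. For two such paths,
\[
\tfrac12\,d\|x-x'\|^2=\langle u,x'-x\rangle\,ds+\langle u',x-x'\rangle\,ds'\leq0,
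\]
which proves the first assertion. The third follows from the coarea formula \cite[3.2.22]{Fed}, because the Jacobian of $\pi$ is at most one.

For the second, take a partition $b=t_0>\dots>t_m=a$ whose consecutive sets are within Hausdorff distance $\omega$. Given $x_0\in\partial S_b$, let $x_{i+1}$ be the projection of $x_i$ onto $S_{t_{i+1}}$, and put $\pi_\omega(x_0)=x_m$. Let $x(t)$ be the trajectory from $x_0$ and $\ell$ its length. Between the levels $t_i$ and $t_{i+1}$ we have
\[
\tfrac12\,d\|x-x_i\|^2=\langle u,x_i-x\rangle\,ds\leq\dist(x_i,S_t)\,ds\leq\omega\,ds.
\]
Moreover $\|x(t_{i+1})-x_{i+1}\|\leq\|x(t_{i+1})-x_i\|$. Hence $\|\pi(x_0)-\pi_\omega(x_0)\|^2\leq2\omega\ell$. All these maps are $1$-Lipschitz, so $\pi_\omega\to\pi$ uniformly on $\partial S_b$ as $\omega\to0$.

Each projection $\partial S_{t_i}\to\partial S_{t_{i+1}}$ is onto. Its fiber over a point is homeomorphic to the set of unit normals there, and so is connected. Thus $\pi_\omega$ is onto, and preimages of continua under $\pi_\omega$ are continua. In particular $\pi(\partial S_b)=\partial S_a$. Suppose that $\pi(x)=\pi(x')=y$ with $x,x'\in\partial S_b$. Join $\pi_\omega(x)$ to $\pi_\omega(x')$ by continua in $\partial S_a$ that shrink to $y$. A Hausdorff limit of their preimages is a continuum in $\partial S_b\cap\pi^{-1}(y)$ containing $x$ and $x'$. So the fibers of $\pi|_{\partial S_b}$ are connected. By the area formula almost all of them are finite, and hence are single points.
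\end{proof}

Call a point \emph{typical} if exactly one trajectory $\gamma$ leads to it from $\partial S_b$, and $V_p(\gamma)<\infty$ for all $p>2$. Our first main result justifies the name.

\begin{theorem}[Regularity of typical trajectories]\label{thm:orbits}
In any bounded convex foliation, Lebesgue almost every point of the ring is typical. So is $\Hm^{d-1}$-almost every point of each leaf $\partial S_t$ with $a<t<b$.
\end{theorem}
\begin{proof}
We start with a single leaf. After restricting the foliation to $[t,b]$, translating and rescaling, we may assume that the leaf is $\partial S_a$ and that Theorem~\ref{thm:normal} applies. Let $v_k$ be the field given by that theorem for $\eps=2^{-k}$, $k\geq1$. Choose smooth fields $v_{k,j}$ on $U$ that converge to $v_k$ almost everywhere as $j\to\infty$, with $\int_U\|\nabla v_{k,j}\|\leq C2^k$. Put
\[
W_k(y)=\liminf_{j\to\infty}\int_{U\cap\pi^{-1}(y)}\|\nabla v_{k,j}\|\,d\Hm^1 .
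\]
By \eqref{eq:coarea} and Fatou's lemma, $\int W_k\,d\Hm^{d-1}\leq C2^k$.

Inequality \eqref{eq:coarea} also shows that a Lebesgue null set meets almost every fiber of $\pi$ in an $\Hm^1$-null set. For almost every $y$, the unique trajectory $\gamma$ from $\partial S_b$ to $y$ therefore has a parameter set $D$ of full measure on which, for all $k$,
\[
\dot\gamma=-n(\gamma),\qquad\|n(\gamma)-v_k(\gamma)\|\leq2^{-k},\qquad v_{k,j}(\gamma)\to v_k(\gamma).
\]
Take an increasing sequence $s_i$ in $D$. The norms of the increments of $v_k(\gamma(s_i))$ add up to at most $W_k(y)$. An increment of $\dot\gamma$ with norm in $[2^{2-k},2^{3-k})$ forces an increment of $v_k(\gamma)$ with norm at least $2^{1-k}$. There are thus at most $2^{k-1}W_k(y)$ of them, and
\begin{equation}\label{eq:pvar}
\sum_i\|\dot\gamma(s_{i+1})-\dot\gamma(s_i)\|^p\leq\sum_{k\geq1}2^{(3-k)p}\,2^{k-1}\,W_k(y).
\end{equation}
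The integral of the right side is at most $C8^p\sum_k2^{-k(p-2)}$, which is finite for $p>2$. When the right side is finite, $\dot\gamma|_D$ has one-sided limits everywhere, and these are the one-sided derivatives of $\gamma$. So \eqref{eq:pvar} extends to all points of differentiability. Letting $p$ decrease to $2$ along a sequence, we conclude that almost every $y$ is typical.

Return now to the original foliation. Fix $z\in U$, say $z\in\partial S_t$, and let $\pi$ be the endpoint map onto $\partial S_t$. By Lemma~\ref{lem:endpoint}, every point of the ring is reached from $\partial S_b$. Hence for a typical $y\in\partial S_t$, the fiber $\pi^{-1}(y)$ is exactly the trajectory leading to $y$, and all its points in $U$ are typical. For small $\rho$, let $H$ be a Borel set of typical points with full measure in $\partial S_t\cap B(z,\rho)$. A trajectory from $\partial S_b$ to $H$ has length at least $\rho$ inside $B(z,2\rho)$. So \eqref{eq:coarea} gives
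\[
|\pi^{-1}(H)\cap B(z,2\rho)|\geq\rho\,\Hm^{d-1}(H)\geq c(z)\rho^d,\qquad c(z)>0.
\]
Thus the set of atypical points has outer density one at no point of $U$. By the Lebesgue density theorem it is null.
\end{proof}

\begin{remark}\label{rem:initial}
The theorem has no analogue for almost every starting point. Let $S_t=[-t,t]\times[-g(t),g(t)]$ for $t\in[1,2]$. Here $g>0$ is Lipschitz, and $g'$ takes only the values $1$ and $2$, each on a set meeting every interval in positive measure. All trajectories that start near the vertex $(2,g(2))$ merge into the curve $(t,g(t))$. Its tangent oscillates by a fixed angle on every arc.
\end{remark}

\begin{theorem}[The exponent two fails]\label{thm:two}
There is a bounded convex foliation in $\R^2$, whose leaves are $C^\infty$ curves of positive curvature, such that $V_2(\gamma)=\infty$ for every nonconstant trajectory $\gamma$ starting on the outer leaf.
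\end{theorem}
\begin{proof}
For a function $g$ of one variable, let $q(g)$ be the supremum of $\sum|g(t_{i+1})-g(t_i)|^2$ over increasing sequences. It is superadditive over nonoverlapping intervals. Let $q_K(g)$ be the supremum over sequences with at most $K$ terms. It is continuous under uniform perturbations of a bounded $g$, and increases to $q(g)$.

A \emph{pattern} is a function $P\in C^\infty(\R^2)$ with $\partial_tP>0$ and $\partial_x^2P<1$, such that $P(x,t)=t$ outside a compact subset of $(0,1)^2$. Put
\[
e(P)=\int_0^1q\big(\partial_xP(x,\cdot)\big)\,dx,
\]
and define $e_K(P)$ in the same way from $q_K$.

\begin{claim}
The quantity $e(P)$ is unbounded over all patterns.
\end{claim}
\begin{proof}
Choose $\psi\in C_c^\infty(\R)$ with $\psi''\leq1$ everywhere and $\psi''=1$ on $[-1,1]$. Choose $\chi\in C_c^\infty(0,1)$ with $0\leq\chi\leq1$ and $\chi=1$ on $[\frac13,\frac23]$. For a small fixed $h>0$ and any $\theta\in[\frac12,1)$, the function
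\[
A(x,t)=t+\theta h^2\chi(t)\,\psi\Big(\frac{x-1/2}{h}-t\Big)
\]
is a pattern. Set $\mu=(1-\partial_x^2A)\,\partial_tA$. Integration by parts gives $\int_{[0,1]^2}\mu=1$. On the rectangle $R=[\frac12,\frac12+h]\times[\frac13,\frac23]$ we have $1-\partial_x^2A=1-\theta$, while $\partial_xA$ changes by at least $h/6$ from bottom to top.

Now let $P$ be any pattern and let $\rho\to0$. Cover all but an area $o(1)$ of $(0,1)^2\setminus R$ by finitely many nonoverlapping rectangles
\[
[x_0,x_0+\rho]\times[t_0,t_0+\tau],\qquad\tau=\rho^2\,\frac{1-\partial_x^2A}{\partial_tA}(x_0,t_0),
\]
contained in that set and stacked in vertical strips. On each of them replace $A$ by
\[
\tilde P(x,t)=A\Big(x,\ t_0+\tau P\Big(\frac{x-x_0}\rho,\frac{t-t_0}\tau\Big)\Big).
\]
The resulting function $\tilde P$ is smooth and $\partial_t\tilde P>0$. Uniformly over the rectangles, the chain rule gives
\begin{align*}
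1-\partial_x^2\tilde P&=\big(1-\partial_x^2A(x_0,t_0)\big)(1-\partial_x^2P)+o(1),\\
\partial_x\tilde P&=\partial_xA(x,t_0)+\sqrt{\tau\mu(x_0,t_0)}\,\big(\partial_xP+o(1)\big).
\end{align*}
By the first line, $\tilde P$ is a pattern for small $\rho$. By the second, for fixed $K$ each rectangle contributes at least $\rho\tau\mu(x_0,t_0)(e_K(P)-o(1))$ to $e(\tilde P)$. The rectangle $R$ contributes at least $h^3/36$. Hence
\[
e(\tilde P)\geq e_K(P)\Big(1-\int_R\mu\Big)+\frac{h^3}{36}-o(1).
\]
Let $\rho\to0$, then $\theta\to1$ and $K\to\infty$. We obtain $\sup e\geq e(P)+h^3/36$ for every pattern $P$, so the supremum is infinite.
\end{proof}

We next use a pattern $P$ with $e(P)>0$ to foliate an annulus with radii $1\leq r_1<r_2\leq2$. Extend $w=P-t$ from $0\leq x\leq1$ periodically in $x$. Choose $K$ with $e_K(P)>e(P)/2$. Since Riemann sums converge uniformly, there is an $m$ with
\begin{equation}\label{eq:riemann}
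\sum_{i=0}^{m-1}q_K\big(\partial_xw(x+i/m,\cdot)\big)\geq\frac{m\,e(P)}2\qquad\text{for all }x.
\end{equation}
Let $\rho=2\pi/k$ with $k$ a large integer. Fill at least half of $[r_1,r_2]$ with disjoint blocks of length $m\rho^2$, and divide each block into intervals $[t_i,t_i+\rho^2]$, $0\leq i<m$. In polar coordinates, define the leaf with parameter $t\in[t_i,t_i+\rho^2]$ by
\[
r(\phi,t)=t+\rho^2\,w\Big(\frac\phi\rho+\frac im,\frac{t-t_i}{\rho^2}\Big),
\]
and put $r=t$ outside the blocks. Then $\partial_tr>0$ and $\partial_\phi^2r<1\leq r$. So these curves have positive curvature and foliate the annulus.

The outer normal has argument $\vartheta=\phi-\arctan(\partial_\phi r/r)$. Along a trajectory, $d\phi/dr=-\partial_\phi r/r^2=O(\rho)$. Within a block, $\phi$ therefore stays within $O(\rho^3)$ of a constant $\phi_0$, and
\[
\vartheta=\phi_0-\frac\rho{t_0}\,\partial_xw\Big(\frac{\phi_0}\rho+\frac im,\frac{t-t_i}{\rho^2}\Big)+O(\rho^3).
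\]
By \eqref{eq:riemann} and $t_0\leq2$, each block contributes at least $m\rho^2e(P)/10$ to $V_2$ when $\rho$ is small. Every trajectory crossing the annulus thus has $V_2\geq(r_2-r_1)e(P)/20$.

Finally, apply this to the radii $2-2^{-j}$ and $2-2^{-j-1}$, for $j\geq0$, with patterns satisfying $e(P_j)\geq2^j$. Add the circle of radius $2$ as the outer leaf. A trajectory starting there crosses infinitely many of the annuli, and each contributes at least $1/40$.
\end{proof}

In view of the proof of Theorem~\ref{thm:orbits}, this example also shows that $C/\eps$ in Theorem~\ref{thm:normal} cannot be replaced by $C/\eps^{\beta}$ with $\beta<1$. In particular, $n$ need not belong to $BV(U)$.

\section{Typical leaves}

For real $s\geq1$, a function is of class $C^s$ if it is $C^{\lfloor s\rfloor}$ and, when $s$ is not an integer, its derivatives of order $\lfloor s\rfloor$ are locally H\"older with exponent $s-\lfloor s\rfloor$. We write $\Sigma_t$ for the set of corners in $[f=t]$. We first estimate, for a possibly nonsmooth function, the part of a leaf from which the function grows slowly.

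\begin{lemma}[Flat points]\label{lem:flat}
Let $g\colon\R^k\to\R\cup\{+\infty\}$ have compact convex sublevel sets, let $s\geq1$, and put $\beta=k+1-2s$. Let $A_t$ consist of the points $x\in\partial[g\leq t]$ with $g(x)=t$ and
\[
g(x+h)\leq t+O(\|h\|^s)\quad\text{as }h\to0,
\]
where $O$ is replaced by $o$ if $s=1$. Then for almost every $t$ we have $\Hm^\beta(A_t)=0$ if $\beta>0$, and $A_t=\emptyset$ if $\beta\leq0$.
\end{lemma}
\begin{proof}
The function $G(z)=\min_{B(z,1)}g$ has sublevel sets $K_t=[g\leq t]+\B$. Let $Z_t$ consist of the points $z=x+u$, where $x\in A_t$ and $u$ is a unit normal to $[g\leq t]$ at $x$. The metric projection onto $[g\leq t]$ is $1$-Lipschitz and maps $Z_t$ onto $A_t$, so it suffices to treat $Z_t$. At such a point $G(z)=t$ and $G(z+h)\leq g(x+h)$.

Let $Z$ be the set of points of $\bigcup_tZ_t$ at which the estimate
\begin{equation}\label{eq:little}
G(z+h)\leq G(z)+o(\|h\|^s)
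\end{equation}
fails. It is empty if $s=1$, and we check that it is null if $s>1$. It is covered by the sets $Z^i$ of points where $G$ is finite and $G(z+h)\leq G(z)+i\|h\|^s$ for $\|h\|\leq1/i$. Let $z\in Z^i$ be a point of outer density one, and fix an integer $m$. For small $h$ we can go from $z$ to $z+h$ in $m$ steps of length at most $3\|h\|/m$, each starting in $Z^i$. Hence $G(z+h)-G(z)\leq i3^sm^{1-s}\|h\|^s$. Since $m$ is arbitrary, \eqref{eq:little} holds at $z$. So $|Z|=0$.

Choose open sets of measure at most $2^{-i}$ containing $Z$, and let $w$ be the sum of their indicator functions. Then $w$ is integrable and tends to $+\infty$ at each point of $Z$. The function
\[
V(t)=\int_{K_t}w\,dx+|K_t+\B|
\]
is nondecreasing, and so has a finite derivative at almost every $t$. Fix such a $t$ with $K_t\neq\emptyset$. For $r>0$ put $t'=t+r^{2s}$, and let $\mu_r$ be the sum of two measures. The first is $w\,dx$ on $K_{t'}\setminus K_t$. The second is the image of Lebesgue measure on $(K_{t'}+\B)\setminus(K_t+\B)$ under the metric projection onto $K_t$. For small $r$, the total mass of $\mu_r$ is $V(t')-V(t)\leq Cr^{2s}$.

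\begin{claim}
For each $z\in Z_t$ we have $r^{-k-1}\mu_r(B(z,2r))\to\infty$ as $r\to0$.
\end{claim}
\begin{proof}
Write $z=x+u$. For any point $y$ and $0<\eta<1$, the ball $B(y+\eta u,1)$ contains the cylinder
\[
\{y+u+v+\lambda u:\ v\perp u,\ \|v\|\leq\sqrt\eta/2,\ 0<\lambda<\eta/2\}.
\]
If $z\in Z$, take $y=x$ and $\eta=cr^2$, where $c=c(z)\in(0,1)$ is so small that $g(x+\eta u)\leq t'$ for small $r$. The cylinder lies in $B(z,2r)\cap K_{t'}\setminus K_t$, its volume is a fixed multiple of $r^{k+1}$, and the infimum of $w$ on it tends to infinity.

If $z\notin Z$, take $y=z$ and $\eta=\Lambda r^2$ with any $\Lambda\geq4$. By \eqref{eq:little} we have $z+\eta u\in K_{t'}$ for small $r$, so the cylinder lies in $(K_{t'}+\B)\setminus(K_t+\B)$. Its part with $\|v\|\leq r$ has volume $c_k\Lambda r^{k+1}$ and lies in $B(z+u,2r)$, which projects into $B(z,2r)$. Since $\Lambda$ is arbitrary, the claim follows.
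\end{proof}

Fix $\Lambda$ and $r_0$, and consider the points of $Z_t$ at which the ratio in the claim is at least $\Lambda$ for all $r<r_0$. For small $r$, a $5r$-separated set of such points has at most $Cr^{-\beta}/\Lambda$ elements. If $\beta\leq0$ and $\Lambda$ is large, there are no such points. If $\beta>0$, they form a set of $\Hm^\beta$-measure at most $C'/\Lambda$. These sets increase to $Z_t$ as $r_0\to0$. Letting $\Lambda\to\infty$ finishes the proof.
\end{proof}

We can now prove the second main result.

\begin{theorem}[Regularity of typical leaves]\label{thm:leaves}
Let $f$ be a quasiconvex function of class $C^s$, $s\geq1$, on an open convex set $\Omega\subset\R^d$. The following hold for almost every $t$.
\begin{enumerate}
\item If $s\geq d/2$, then $\Sigma_t=\emptyset$, and $[f=t]$ is empty or a $C^1$ hypersurface.
\item If $s<d/2$, then $\Hm^{d-2s}(\Sigma_t)=0$.
\end{enumerate}
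\end{theorem}
\begin{proof}
Discard the value $\inf f$ and the countably many values whose level sets have interior points. For any other value $t$, the open convex set $[f<t]$ is nonempty and dense in $[f\leq t]$, and $[f=t]$ is its boundary in $\Omega$. Such a boundary is $C^1$-smooth if it has no corners.

\begin{claim}
At a corner $x\in\Sigma_t$, all derivatives of $f$ of orders $1,\dots,\lfloor s\rfloor$ vanish.
\end{claim}
\begin{proof}
Otherwise, let $P$ be the first nonzero homogeneous term in the Taylor expansion of $f-t$ at $x$. Let $u_1,u_2\in N(x)$ be independent. Then $P\geq0$ on both half-spaces $\{\langle u_i,\cdot\rangle\geq0\}$, and $P\leq0$ on the open set $[f<t]-x$. If $P$ has even degree, then $P\geq0$ everywhere, so $P$ vanishes on that open set. If it has odd degree, then it vanishes on the open wedge $\{\langle u_1,\cdot\rangle>0>\langle u_2,\cdot\rangle\}$. Either way $P=0$, a contradiction.
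\end{proof}

Fix a closed ball $D\subset\Omega$ and one of the sets $\mathcal C(\xi,c)$, and let $\Pi$ be the projection onto $\xi^\perp$. The function
\[
g(v)=\min\{f(z):\ z\in D,\ \Pi z=v\},\qquad v\in\xi^\perp,
\]
has the compact convex sublevel sets $\Pi(D\cap[f\leq t])$. Consider a point $x\in\Sigma_t\cap\mathcal C(\xi,c)\cap\inter D$, with normals $u_1,u_2$ as in the definition of $\mathcal C(\xi,c)$. The line $x+\R\xi$ meets $[f\leq t]$ only at $x$, so $g(\Pi x)=t$. A positive combination of $u_1$ and $u_2$ is orthogonal to $\xi$, and it is nonzero because $[f\leq t]$ has interior points. Hence $\Pi x\in\partial[g\leq t]$. Finally $g(\Pi x+h)\leq f(x+h)$ for small $h\perp\xi$. By the claim, $\Pi x$ belongs to the set $A_t$ of Lemma~\ref{lem:flat}, with $k=d-1$ and $\beta=d-2s$.

By Lemma~\ref{lem:corners}, the map $\Pi$ is bi-Lipschitz on $\mathcal C(\xi,c)$. Countably many choices of $D$, $\xi$ and $c$ account for all corners, and the theorem follows.
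\end{proof}

\begin{theorem}[Corners on every leaf]\label{thm:example}
Suppose that $1\leq s<d/2$ and $0<\beta<d-2s$. There is a $C^s$ quasiconvex function on $\R^d$, strictly increasing in the last variable, such that $\Sigma_t$ has Hausdorff dimension at least $\beta$ for every $t\in J=[\frac13,\frac23]$.
\end{theorem}
\begin{proof}
Use coordinates $(x,w,y)\in\R^{d-2}\times\R\times\R$. We first build a self-affine function of $(x,y)$, and then fold its level sets along $w=0$.

Choose $\sigma>s$ with $d-2\sigma>\beta$. For a large integer $M$ put
\[
\rho=\frac1{3M},\quad\delta=\rho^2,\quad L=3M^2,\quad m_1=\lceil M^{2\sigma-2}\rceil,\quad m_2=\Big\lfloor\frac{M^{d-2}}{m_1}\Big\rfloor,\quad\lambda=\frac1{m_1L}.
\]
We take $M$ so large that
\begin{equation}\label{eq:param}
m_1\geq4,\qquad\lambda<\delta^s,\qquad m_2>\rho^{-\beta}.
\end{equation}
For $0\leq i<m_1L$ let $\tau_i=\frac13+\frac{(i-1)\lambda}3$. The intervals $\tau_i+\lambda J$ tile $J$.

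Divide $[0,1]^{d-2}$ into grid cubes of side $1/M$, and call the concentric cubes of side $\rho$ \emph{columns}. Select $m_1$ disjoint groups of $m_2$ columns each, numbered $j=0,\dots,m_1-1$. Divide $[0,1]$ into $L$ equal intervals, and call their middle thirds \emph{layers}. These have length $\delta$ and are numbered $l=0,\dots,L-1$ in increasing order. A \emph{cell} is the product of a column in a group $j$ with a layer $l$, and its \emph{label} is $j+m_1l$. Each label is carried by $m_2$ cells in distinct columns. Each cell is the image of $Q=[0,1]^{d-1}$ under a map $T(x,y)=(x_0+\rho x,\,y_0+\delta y)$.

There is a smooth function $F_1$ on $\R^{d-1}$ with $\partial_yF_1>0$, equal to $F_0(x,y)=y$ outside a compact subset of $\inter Q$, and such that
\[
F_1(T(x,y))=\tau_i+\lambda y\quad\text{on }Q,\quad\text{for each cell $T(Q)$ with label } i.
\]
Indeed, since $m_1\geq4$, the intervals $[\tau_i,\tau_i+\lambda]\subset(0,1)$ belonging to one column are disjoint and ordered like the layers. So some increasing diffeomorphism $g$ of $\R$, equal to the identity off a compact subset of $(0,1)$, maps the layers affinely onto them. Add $\chi(x)(g(y)-y)$ to $y$ for each selected column, where $0\leq\chi\leq1$ equals one on the column and is supported in its open grid cube. Choose also a smooth function $E_1$ with values in $[\delta,1]$, equal to $\delta$ on the cells and to $E_0=1$ outside a compact subset of $\inter Q$.

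The cells of generation $k$ are the sets $T(Q)$, where $T$ is a composition of $k$ of the above maps. Inductively, on such a cell we have $F_k=\tau_T+\lambda^kF_0\circ T^{-1}$ for a constant $\tau_T$, and $E_k=\delta^k$. We set there
\[
F_{k+1}=\tau_T+\lambda^kF_1\circ T^{-1},\qquad E_{k+1}=\delta^kE_1\circ T^{-1},
\]
and change nothing elsewhere. These smooth functions converge uniformly to limits $F$ and $E$. Let $\mathcal K$ be the Cantor set of points lying in cells of all generations. Then $E=0$ on $\mathcal K$. Off $\mathcal K$ the sequence $F_k$ is locally stationary, so $F$ is strictly increasing in $y$.

Any $t\in J$ can be written as $\sum_{k\geq1}\lambda^{k-1}\tau_{i_k}$. Every nested sequence of cells with labels $i_1,i_2,\dots$ determines a point of $\mathcal K\cap[F=t]$. The $x$-coordinates of these points form a Cantor set with $m_2$ uniformly separated pieces of ratio $\rho$ at each stage. By \eqref{eq:param} and the mass distribution principle,
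\begin{equation}\label{eq:dim}
\dim\big(\mathcal K\cap[F=t]\big)\geq\beta.
\end{equation}

We now fold. Fix $\kappa>0$ with $\kappa|\partial_yE_1|\leq\frac12$; the same bound then holds for all $E_k$. The maps
\[
\Theta_k(x,w,y)=\Big(x,\,w,\,y-\sqrt{w^2+\kappa^2E_k(x,y)^2}\Big)
\]
are diffeomorphisms of $\R^d$, whose last components have $y$-derivative in $[\frac12,\frac32]$. Define $G_k$ by $G_k(\Theta_k(x,w,y))=F_k(x,y)$.

\begin{claim}
The functions $G_k$ converge uniformly to a $C^s$ function $G$. Their level sets are graphs over $(x,w)$ of functions whose Hessians are bounded above by a constant $C$, independent of $k$ and of the level.
\end{claim}
\begin{proof}
The function $G_1-G_0$ is bounded together with all its derivatives, and vanishes outside $W=\Theta_0(\{(x,w,y):(x,y)\in Q\})$. Extend each map $T$ of generation $k$ to $\R^d$ by $w\mapsto\delta^kw$. For $(x,y)\in Q$ we have $\Theta_k\circ T=T\circ\Theta_0$ and $\Theta_{k+1}\circ T=T\circ\Theta_1$. Hence the sets $T(W)$ are disjoint and
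\[
G_{k+1}-G_k=\lambda^k\sum_T(G_1-G_0)\circ T^{-1}.
\]
The $C^m$ norm of this difference is $O(\lambda^k\delta^{-km})$ for each integer $m\geq0$. By interpolation its $C^s$ norm is $O(\lambda^k\delta^{-ks})$, which is summable by \eqref{eq:param}.

Write a level set of $F_k$ as $y=Z(x)$, and put $\eta(x)=E_k(x,Z(x))$. Near any point off the boundaries of the cells, the pair $(F_k,E_k)$, $k\geq1$, is a rescaled copy of $(F_1,E_1)$. Since $\delta=\rho^2$, rescaling does not change the second derivatives of $Z$ and $\eta$. These are therefore bounded uniformly. The corresponding level set of $G_k$ is the graph of $Z-\sqrt{w^2+\kappa^2\eta^2}$. The Euclidean norm is convex and $1$-Lipschitz, so the Hessian of this function is at most $\|\nabla^2Z\|+\kappa\|\nabla^2\eta\|$.
\end{proof}

By the claim, the function
\[
f(x,w,y)=G\big(x,\,w,\,y+C\|x\|^2+Cw^2\big)
\]
is of class $C^s$ and is a limit of quasiconvex functions. So it is quasiconvex. In the limit we have
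\[
G\Big(x,\,w,\,y-\sqrt{w^2+\kappa^2E(x,y)^2}\Big)=F(x,y),
\]
and hence $f$ is strictly increasing in $y$. If $(x_0,y_0)\in\mathcal K\cap[F=t]$, then the section of $[f\leq t]$ by the plane $x=x_0$ is
\[
\{(w,y):\ y\leq y_0-|w|-C\|x_0\|^2-Cw^2\}.
\]
Thus $(x_0,0,y_0-C\|x_0\|^2)$ is a corner, and \eqref{eq:dim} completes the proof.
\end{proof}

We end with a consequence that holds for all trajectories at once.

\begin{corollary}[Smooth crossing of typical leaves]
Suppose that a convex foliation consists of the sublevel sets $S_t=[f\leq t]$ of a $C^{d/2}$ quasiconvex function on $\R^d$. Then for almost every $t$, every trajectory that meets $\partial S_t$ is differentiable there, with derivative $-n$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:leaves} we may assume that $t\in(a,b)$ and that $\partial S_t$ has no corners. Let $x_i\to x\in\partial S_t$, and let unit vectors $u_i\in N(x_i)$ converge to $u$. Then $\langle u,z-x\rangle\leq0$ for all $z\in[f<t]$, so $u=n(x)$. Hence, off a null set of parameters, $\dot\gamma$ tends to $-n(x)$ as $\gamma$ approaches $x$. Integrating gives the result.
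\end{proof}

\end{document}
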